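# Architecture-aware Learning Rates from a Backward Random Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning rate tuned on one network transfers to another only if we know how the size of a gradient step depends on the architecture. For ReLU networks on directed acyclic graphs, the main theorem of Chen, Wu, Wang and Hanin (2024) states that the maximal update learning rate scales as $(\sum_p L_p^3)^{-1/2}$, where the $L_p$ are the path depths, with a constant independent of the graph. We show that this statement is false at that strength, and we give a short, self-contained proof of a corrected theorem for the same class of networks. The corrected theorem gives the exact infinite-width size of the update at every vertex, with explicit bounds at every finite width. It implies the original formula with constants that depend only on the number of paths, and hence the $L^{-3/2}$ law for multilayer perceptrons. The proof differentiates the network along two independent random directions and uses the orthogonality of martingale differences.

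## 1 Introduction

Many deep networks branch and merge, and each new connectivity pattern raises the question of which **learning rate** to use. The maximal update ($\mu$P) principle of Yang et al. (2022) selects the largest rate at which one gradient step changes the pre-activations by a bounded amount.

**Depth** enters this rate through a power law. Jelassi et al. (2023) found the scaling $L^{-3/2}$ for a ReLU multilayer perceptron (MLP) with $L$ hidden layers.

**Topology** was taken up by Chen et al. (2024, §3.3). For a directed acyclic graph (DAG) with $P$ input–output paths of depths $L_1,\dots,L_P$, their main theorem asserts that

$$
\eta^*\simeq c\,S^{-1/2},\qquad S:=\sum_{p=1}^P L_p^3, \tag{1}
$$

with $c$ independent of the width and of the graph.

We do not prove (1) as stated, because **no graph-independent constant exists**. We keep the model and the notion of update, and determine the rate on every DAG. Our contributions are:

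- We give a short proof of the corrected scaling law, including its leading constant and finite-width bounds (Theorem 1). It uses no earlier result about neural networks.
- We deduce (1) with constants depending only on $P$, uniformly in the depths (Corollary 2).
- We show that (1) can be exponentially too small or polynomially too large, and that no function of the path depths alone can replace it (Proposition 3).

## 2 Related Works

### 2.1 Depth Scaling

The closest earlier proof is that of Jelassi et al. (2023), for MLPs. It expands the squared update over pairs of weights and analyzes four coupled recursions, using eight lemmas and an imported moment bound. Chen et al. (2024) apply that result to each path. The MLP estimate of Chizat and Netrapalli (2024) also relies on it. Related fluctuations of the neural tangent kernel were computed by Hanin and Nica (2020) and by Roberts et al. (2022, Chapter 8).

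Our argument replaces the four recursions with one scalar sequence of martingale differences. This needs no sum over pairs of weights or paths, and a general DAG takes no more work than a chain.

### 2.2 Topology Scaling

Zhang et al. (2025) and Wu et al. (2026) study depth laws for convolutional and residual networks under a layer-averaged criterion. Zhang et al. (2026) propose a weighted version of (1). Their weights for uniform sums are the path probabilities of the random walk used below, and they use a parent-averaging recursion for Jacobian overlaps. Their law is conditional on an assumed reduction to cubic path contributions. Zhang et al. (2025; 2026) also report that (1) fits residual networks poorly in experiments.

Our result assumes no such reduction, and the graph coefficient we obtain is different.

### 2.3 Tools

The ingredients of the proof are standard:

- Random probes of inner products underlie trace estimation (Hutchinson, 1989) and forward gradients (Baydin et al., 2022).
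- The fact that a ReLU gate halves even moments is used by He et al. (2015) and Jelassi et al. (2023).
- Solving a noisy averaging recursion by a random walk is familiar from harness processes (Hammersley, 1967).

## 3 Methods

We proceed in three steps.

1. We fix the network and the update (§3.1).
2. We read the initialization as a random walk from each vertex back to the input (§3.2).
3. We express the learning rate through the visiting probabilities of this walk (§3.3).

### 3.1 Definition of DAG Networks

The vertices are the input $0$, the hidden vertices $1,\dots,L$ with $L\ge1$, and the output $o=L+1$. Every edge $u\to v$ has $u<v$, and every vertex lies on a path from $0$ to $o$. Write $d_v$ for the in-degree of $v$. With $\sigma(t)=\max\{0,t\}$, the network is

$$
z^0=x\in\mathbb R^n,\qquad z^v=\sum_{u\to v}W^{uv}\sigma(z^u),\qquad f=z^o\in\mathbb R .
$$

Hidden vertices have width $n$. Each edge applies one ReLU, so the depth $L_p$ of a path is its number of edges. Put $h=\max_p L_p$.

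The datapoint $(x,y)$ is independent of the weights, and the loss is $\frac12(f-y)^2$. As in Chen et al. (2024), the update is the first-order change caused by one gradient step:

$$
\Delta z_i^v=\eta\,(y-f)\,K_v,\qquad K_v:=\sum_\mu \partial_\mu z_i^v\;\partial_\mu f . \tag{2}
$$

Here $\sigma'(0)=0$, and $\mu$ runs over the hidden-layer weights, whose rate is the subject of (1). Training the output weights as well affects only $\Delta z^o$; see the end of Appendix C. By symmetry, the law of (2) does not depend on $i$.

The **$\mu$P learning rate** $\eta^*$ is the largest $\eta$ such that $\mathbb E[(\Delta z_i^v)^2]\le1$ for all $v=1,\dots,o$.

The data enter through

$$
s=\tfrac2n\|\sigma(x)\|^2,\qquad m=\mathbb E[y^2s^2],\qquad m'=\mathbb E[s^3].
$$

In statements about $\eta^*$ we assume that $m$, $1/m$ and $m'$ are bounded independently of $n$. The symbols $\lesssim$ and $\asymp$ hide constants depending only on these bounds. The assumption holds, for example, when $x$ is standard Gaussian and $y$ is independent of $x$ with $\mathbb Ey^2=1$. Some such condition is necessary: the normalization $\mathbb E\|x\|^2=n$ alone allows the mean squared update to be zero or infinite.

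### 3.2 Topology-aware Initialization as a Random Walk

The weights are independent, with

$$
W^{uv}_{ij}\sim\mathcal N\Big(0,\frac{2}{n\,d_v}\Big)\quad(v\le L),\qquad W^{uo}_{j}\sim\mathcal N\Big(0,\frac{2}{n^2d_o}\Big).
$$

This is the scheme derived in Appendix A of Chen et al. (2024). Their main text prints $d_u$ in place of $d_v$, which would divide by zero at the input.

For any quantity $F$ indexed by vertices, denote its average over parents by $\bar F_v=d_v^{-1}\sum_{u\to v}F_u$. The **backward walk** moves to a uniformly chosen parent until it reaches $0$. Let $\pi(v,u)$ be the probability that the walk started at $v$ visits $u$, with $\pi(v,v)=1$. Conditioning on the first step and inducting on $v$ gives

$$
F_0=0,\quad F_v=\bar F_v+e_v\ \ (v\ge1)\qquad\Longrightarrow\qquad F_v=\sum_{u=1}^{v}\pi(v,u)\,e_u . \tag{3}
$$

### 3.3 Topology-aware Learning Rates

We need two graph quantities.

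- **Weighted depth.** This is the expected total in-degree of the hidden vertices visited from $v$:
$$
T_v=\sum_{u=1}^{L}\pi(v,u)\,d_u .
$$
We also write $M_v=\max_{u\le v}T_u$.

- **Update coefficient.** At the output, $\Gamma_o=T_o^2$. At a hidden vertex,
$$
\Gamma_v=\pi(o,v)\,T_v^2+2\sum_{u=1}^{v-1}\pi(v,u)\,\pi(o,u)\,T_u^2 .
$$
We put $\Gamma=\max_v\Gamma_v$.

**Theorem 1 (Learning rate scaling on every DAG).** *For every graph, every width $n\ge1$ and every vertex $v\ge1$,*

$$
m\,\Gamma_v\;\le\;\frac{4}{\eta^2}\,\mathbb E\big[(\Delta z_i^v)^2\big]\;\le\;e^{26h/n}\Big(m\,\Gamma_v+28\,m'\sqrt{h/n}\;M_v^2\Big). \tag{4}
$$

*In particular, for a fixed graph, as $n\to\infty$,*

$$
\eta^*=\frac{2+o(1)}{\sqrt{m\,\Gamma}} .
$$

The product $\pi(v,u)\pi(o,u)$ is the probability that independent walks from $v$ and from the output both visit $u$. Each common vertex thus contributes in proportion to its squared weighted depth. The proof is in Appendix A.

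**Corollary 2 (The path-sum rule for a bounded number of paths).** *For $n\ge h$,*

$$
c_P\,S^{-1/2}\le\eta^*\le C_P\,S^{-1/2},
$$

*where $c_P,C_P>0$ depend only on $P$ and the data bounds.*

So (1) has the correct dependence on the depths when the number of paths is held fixed. The proof is in Appendix B.

## 4 Examples

### 4.1 MLPs with Depth Scaling

On a chain, $\pi(v,u)=1$ for $u\le v$, and $T_\ell=M_\ell=\ell$ for $\ell\le L$. Hence

$$
\Gamma_\ell=\ell^2+2\sum_{u<\ell}u^2=\frac{2\ell^3+\ell}{3}.
$$

Theorem 1 gives $\mathbb E[(\Delta z_i^\ell)^2]=\Theta(\eta^2\ell^3)$ at every hidden layer, uniformly while $L/n$ stays bounded. This is the cubic order found by Jelassi et al. (2023).

### 4.2 Counterexamples with Topology Scaling

A **$k$-fan** consists of $k$ parallel hidden vertices that share a single parent and feed a single hidden merge vertex.

**Proposition 3 (No graph-independent constant).** *The following hold uniformly in $n\ge h$.*

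1. *If all edges $u\to v$ with $u<v$ are present, then $\eta^*\asymp 1/L$, whereas $S^{-1/2}\le 2^{-L/2}$. At the rate (1), the mean squared update at every vertex is $O(L^22^{-L})$.*
2. *If the input is followed by one $P$-fan and then the output, then $\eta^*\asymp1/P$, whereas $S^{-1/2}\asymp P^{-1/2}$. At the rate (1), the mean squared update at the merge vertex is of order $P$.*
3. *For each $k$, there are two graphs, each with exactly $k^2$ paths, all of depth $5$, whose $\mu$P rates are of orders $k^{-2}$ and $k^{-1}$.*

In the first example all updates vanish together. Replacing the maximum in the definition of $\eta^*$ by an average, or by one chosen vertex, therefore cannot restore (1). The proof is in Appendix C.

The derivation in Appendix B of Chen et al. (2024) fails where it adds the single-path estimates. That step gives every path weight one, although the initialization divides the variance by an in-degree at each merge. It also omits the cross terms between different paths.

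## 5 Conclusion

Two random directional derivatives reduce the maximal update calculation on a DAG to an averaging recursion with orthogonal noise. Its solution gives the rate for every topology, recovers the path-sum rule when the number of paths is bounded, and refutes that rule in general.

The analysis has three limitations: 1) It concerns the first-order effect of one step on one datapoint. 2) It does not cover identity skip edges, convolutions or normalization layers. 3) It addresses the $\mu$P criterion only, so it does not contradict the correlations with tuned learning rates reported by Chen et al. (2024).

## Appendix A. Architecture-dependent Learning Rates (Proof of Theorem 1)

Fix $v$, take $i=1$, and condition on $(x,y)$. If $s=0$, the update is zero, so assume $s>0$.

Negating the output weights changes the sign of $f$ and preserves $K_v^2$, so $\mathbb E[fK_v^2]=0$. Also, $f$ and $K_v$ are positively homogeneous in $x$, of degrees one and two. Therefore

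$$
\eta^{-2}\,\mathbb E\big[(\Delta z_1^v)^2\mid x,y\big]=y^2s^2\,\mathbb E[K_v^2]+s^3\,\mathbb E[f^2K_v^2], \tag{5}
$$

where the expectations on the right are taken at the fixed input $x/\sqrt s$. We may thus assume from now on that the input is fixed and $s=1$. Every variable below is bounded by a polynomial in Gaussians, so all moments exist.

### A.1 An exact identity

**Two random directions.** Let $\xi,\xi'$ be independent random directions in weight space, independent of the weights $W$. Their entries are i.i.d. $\mathcal N(0,2/n)$ on edges entering hidden vertices $u\le v$, and zero elsewhere. No other weights contribute to $K_v$. Put $c_u=d_u$ at these vertices and $c_u=0$ at all others.

Let $a^u$ and $b^u$ be the derivatives of $z^u$ along $\xi$ and $\xi'$. With $D_u=\operatorname{diag}(\mathbf 1\{z^u>0\})$, the chain rule gives

$$
a^0=0,\qquad a^u=\sum_{w\to u}\big(W^{wu}D_wa^w+\xi^{wu}D_wz^w\big), \tag{6}
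$$

and likewise for $b$. Write $(Z_u,A_u,B_u)=(z_1^u,a_1^u,b_1^u)$ at hidden vertices, and $(Z_o,A_o,B_o)=\sqrt n\,(z^o,a^o,b^o)$ at the output.

Averaging over $\xi$ gives $\mathbb E[a_1^va^o\mid W]=\frac2nK_v$. Given $W$, the family $b$ is an independent copy of $a$. Hence

$$
4K_v^2=
\begin{cases}
n\,\mathbb E[A_vB_vA_oB_o\mid W],& v\le L,\\[2pt]
\mathbb E[A_o^2B_o^2\mid W],& v=o.
\end{cases} \tag{7}
$$

**One vertex.** For $0\le u\le L$, set

$$
Q_u=\tfrac2n\|D_uz^u\|^2,\quad X_u=\tfrac2n\|D_ua^u\|^2,\quad Y_u=\tfrac2n\|D_ub^u\|^2,\quad R_u=\tfrac2n\langle D_ua^u,D_ub^u\rangle .
$$

Thus $Q_0=1$ and $X_0=Y_0=R_0=0$.

Let $\mathbb E_u$ denote expectation conditional on $W,\xi,\xi'$ on all edges entering vertices smaller than $u$. Under this conditioning, (6) shows that $(Z_u,A_u,B_u)$ is a centered Gaussian vector for each $1\le u\le o$, with

$$
\begin{aligned}
\mathbb E_uZ_u^2&=\bar Q_u, & \mathbb E_uA_u^2&=\alpha_u:=\bar X_u+c_u\bar Q_u,\\
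\mathbb E_u[A_uB_u]&=\bar R_u, & \mathbb E_uB_u^2&=\beta_u:=\bar Y_u+c_u\bar Q_u .
\end{aligned}
$$

In particular, $\bar R_u^2\le\alpha_u\beta_u$, and the Gaussian fourth-moment formula gives

$$
\mathbb E_u[A_u^2B_u^2]=\alpha_u\beta_u+2\bar R_u^2 . \tag{8}
$$

At a hidden vertex, the $n$ neurons are conditionally independent copies of this triple.

Inserting the gate $\mathbf 1\{Z_u>0\}$ halves the conditional expectation of any monomial of positive even degree in the triple. If $\bar Q_u>0$, this follows by negating the triple. If $\bar Q_u=0$, all parent gates are closed and the triple is zero. For hidden $u$ we obtain

$$
\mathbb E_uQ_u=\bar Q_u,\qquad \mathbb E_uX_u=\alpha_u,\qquad \mathbb E_uR_u=\bar R_u . \tag{9}
$$

So the variables $\varepsilon_u:=R_u-\bar R_u$ are martingale differences. Since $R_u$ is the average of $n$ conditionally independent copies of $2\cdot\mathbf 1\{Z_u>0\}A_uB_u$, the halving rule and (8) give

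$$
n\,\mathbb E_u[\varepsilon_u^2]=2\alpha_u\beta_u+3\bar R_u^2,\qquad n\,\mathbb E_u[A_uB_u\,\varepsilon_u]=\alpha_u\beta_u+\bar R_u^2 . \tag{10}
$$

**Orthogonality.** By (3), $\bar R_u=\sum_{w=1}^{u-1}\pi(u,w)\,\varepsilon_w$. For hidden $v$, it follows that

$$
\mathbb E[A_vB_vA_oB_o]=\mathbb E[A_vB_v\bar R_o]=\sum_{u=1}^L\pi(o,u)\,\mathbb E[A_vB_v\,\varepsilon_u].
$$

The terms with $u>v$ vanish. For $u<v$, we have $\mathbb E[A_vB_v\varepsilon_u]=\mathbb E[\bar R_v\varepsilon_u]=\pi(v,u)\,\mathbb E\varepsilon_u^2$. Combining this with (7), (8) and (10) yields

$$
4\,\mathbb EK_v^2=
\begin{cases}
\displaystyle \pi(o,v)\,\mathbb E[\alpha_v\beta_v+\bar R_v^2]+\sum_{u=1}^{v-1}\pi(v,u)\pi(o,u)\,\mathbb E[2\alpha_u\beta_u+3\bar R_u^2],& v\le L,\\[8pt]
\mathbb E[\alpha_o\beta_o+2\bar R_o^2],& v=o.
\end{cases} \tag{11}
$$

Replacing $\alpha_u\beta_u$ by $T_u^2$ and $\bar R_u$ by $0$ turns the right side into $\Gamma_v$. It remains to bound the error in this replacement and the last term of (5).

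### A.2 Error bounds

Define $t_0=0$ and $t_u=\bar t_u+c_u$. By (3), $t_u=T_u$ for $u\le v$. For $u>v$, the number $t_u$ is an average of earlier values. Hence $t_u\le M_v$ for all $u$. Below, $\|\cdot\|_r$ denotes the $L^r$ norm of a random variable.

**Lemma A.1.** *Let $\kappa=e^{8h/n}$. For $1\le u\le o$,*

$$
\mathbb E[\alpha_u\beta_u]\ge t_u^2,\qquad \|\bar Q_u\|_4\le\kappa,\qquad \|\alpha_u\|_4=\|\beta_u\|_4\le\kappa t_u,\qquad \mathbb E\bar R_u^2\le\frac{5h}{n}\kappa^2t_u^2 .
$$

*Proof.* By (9) and induction, $\mathbb E\bar Q_u=1$ and $\mathbb E\alpha_u=t_u$. Given $W$, the variables $\alpha_u$ and $\beta_u$ are i.i.d. Therefore $\mathbb E[\alpha_u\beta_u]=\mathbb E\big[(\mathbb E[\alpha_u\mid W])^2\big]\ge t_u^2$.

Under $\mathbb E_u$, the variable $X_u$ is the average of $n$ independent copies of $2\cdot\mathbf 1\{Z_u>0\}A_u^2$. By the halving rule, the first four moments of each copy are $\alpha_u$, $6\alpha_u^2$, $60\alpha_u^3$ and $840\alpha_u^4$. Expanding the fourth power gives

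$$
\mathbb E_uX_u^4=\Big(1+\frac{30}{n}+\frac{251}{n^2}+\frac{558}{n^3}\Big)\alpha_u^4\le e^{32/n}\alpha_u^4 .
$$

Thus $\|X_u\|_4\le e^{8/n}\|\alpha_u\|_4$, and in the same way $\|Q_u\|_4\le e^{8/n}\|\bar Q_u\|_4$.

Let $h_u\le h$ be the length of a longest path from $0$ to $u$. Every parent $w$ of $u$ has $h_w\le h_u-1$. Minkowski's inequality and induction give

$$
\|\bar Q_u\|_4\le e^{8(h_u-1)/n},\qquad \|\alpha_u\|_4\le e^{8(h_u-1)/n}(\bar t_u+c_u),
$$

which proves the second and third bounds.

Finally, $\mathbb ER_u^2=\mathbb E\bar R_u^2+\mathbb E\varepsilon_u^2$, and (10) gives $\mathbb E\varepsilon_u^2\le5\kappa^2t_u^2/n$. Suppose that $\|R_w\|_2\le\kappa t_w\sqrt{5h_w/n}$ for every parent $w$ of $u$; this holds for $w=0$. By Minkowski's inequality and $\bar t_u\le t_u$,

$$
\|\bar R_u\|_2\le\kappa t_u\sqrt{5(h_u-1)/n}.
$$

For hidden $u$ this implies $\|R_u\|_2\le\kappa t_u\sqrt{5h_u/n}$, which closes the induction. ∎

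Substituting the lemma into (11) gives

$$
\Gamma_v\le4\,\mathbb EK_v^2\le\kappa^2\Big(1+\frac{10h}{n}\Big)\Gamma_v\le e^{26h/n}\,\Gamma_v . \tag{12}
$$

For the last term of (5), note that $f=Z_o/\sqrt n$ is a function of $W$. First let $v$ be hidden. By (7) and the symmetry among the neurons at $v$,

$$
4\,\mathbb E[f^2K_v^2]=\mathbb E[U\,Z_o^2A_oB_o],\qquad U:=\tfrac1n\langle a^v,b^v\rangle .
$$

By (8) and the lemma,

$$
\mathbb EU^2=\mathbb E\Big[\bar R_v^2+\frac{\alpha_v\beta_v+\bar R_v^2}{n}\Big]\le\frac{7h}{n}\kappa^2M_v^2 .
$$

Hölder's inequality, the Gaussian eighth moment and the lemma give

$$
\mathbb E[Z_o^4A_o^2B_o^2]\le105\,\mathbb E[\bar Q_o^2\alpha_o\beta_o]\le105\,\kappa^4M_v^2 .
$$

Since $7\cdot105<28^2$, the Cauchy–Schwarz inequality yields

$$
0\le4\,\mathbb E[f^2K_v^2]\le28\,\kappa^3\sqrt{h/n}\;M_v^2 . \tag{13}
$$

For $v=o$, the Gaussian sixth moment gives in the same way

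$$
4\,\mathbb E[f^2K_o^2]=\frac1n\,\mathbb E[Z_o^2A_o^2B_o^2]\le\frac{15}{n}\kappa^3M_o^2,
$$

so (13) holds there too. Inserting (12) and (13) into (5) and averaging over $(x,y)$ proves (4). The formula for $\eta^*$ follows by taking the maximum over $v$ and letting $n\to\infty$. ∎

## Appendix B. A Bounded Number of Paths (Proof of Corollary 2)

Write $M=M_o$. A backward walk visits at most $h$ vertices other than $0$, so $\sum_{u\ge1}\pi(v,u)\le h$ and $\Gamma\le2hM^2$. For $n\ge h$, Theorem 1 therefore gives

$$
T_o^2\le\Gamma\lesssim(\eta^*)^{-2}\lesssim\Gamma+M^2\lesssim hM^2 . \tag{14}
$$

**Lower bound on $\eta^*$.** Every in-degree is at most $P$, so $M\le hP$. Hence $(\eta^*)^{-2}\lesssim P^2h^3\le P^2S$.

**Upper bound on $\eta^*$.** Fix a longest path $0=v_0\to\dots\to v_h=o$, and note that $h\ge2$. Consider an edge that enters some $v_j$ but does not belong to this path. Extend it backward to $0$ in any way, and forward along the fixed path. The chosen edge is the last edge of the new path that lies off the fixed one, so different edges give different paths. Hence

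$$
\sum_{j=1}^h(d_{v_j}-1)\le P-1 .
$$

Since $d\le2^{d-1}$ for positive integers $d$, we get $\omega:=\prod_{j=1}^h d_{v_j}^{-1}\ge2^{1-P}$.

By following the fixed path, we see that $\pi(v_j,v_i)\ge\omega$ for $i\le j$. Thus $T_{v_j}\ge j\omega$ for $j<h$, and

$$
\Gamma_{v_{h-1}}\ge\omega^4\sum_{j=1}^{h-1}j^2\ge\frac{\omega^4h^3}{24}\ge\frac{16^{1-P}}{24P}\,S .
$$

Together with (14), this proves the corollary. ∎

## Appendix C. Counterexamples (Proof of Proposition 3)

**Part 1.** Here $d_v=v$ and $P=2^L$, so $S\ge2^L$. For $u<v$, the walk from $v$ first enters $\{0,\dots,u\}$ at a uniformly distributed point. Hence $\pi(v,u)=1/(u+1)$. For hidden $v$,

$$
T_v=v+\sum_{u=1}^{v-1}\frac{u}{u+1}\le2v,\qquad \Gamma_v=\frac{T_v^2}{v+1}+2\sum_{u=1}^{v-1}\frac{T_u^2}{(u+1)^2}\le12v .
$$

At the output, $T_o=\sum_{u=1}^Lu/(u+1)$ lies in $[L/2,L]$. By (14), $\eta^*\asymp1/L$. At any rate $\eta$, the largest mean squared update equals $(\eta/\eta^*)^2$. At the rate (1), this is $O(L^22^{-L})$.

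**Part 2.** All $P$ paths have depth $3$, so $S=27P$. Each branch vertex has weighted depth $1$. At the merge vertex $v$,

$$
T_v=T_o=M=P+1,\qquad \Gamma_v=(P+1)^2+2/P .
$$

The two claims follow from (14) and (4).

**Part 3.** In the first graph, place a $k^2$-fan and then two further hidden vertices in series between the input and the output. In the second, place two $k$-fans in series. Each graph has $k^2$ paths, all of depth $5$. The first has $M=T_o=k^2+3$, and the second has $M=T_o=2k+2$. Since $h=5$, (14) gives $\eta^*\asymp1/T_o$ in both cases. ∎

**Training the output weights.** Giving these weights a rate $\eta_o$ leaves every hidden update unchanged and adds $\frac12\eta_o\,n\,d_o\,(y-f)\,\bar Q_o$ to $\Delta z^o$. Here $Q$ is evaluated at the original input. Bounded updates at large width therefore require $\eta_o=O(1/n)$.

For the $\mu$P choice $\eta_o=\eta/n$, the added term has the same sign as the existing one. By Lemma A.1 and homogeneity, its mean square is $O(\eta^2d_o^2)$ for $n\ge h$. We have $d_o\le P$ in Corollary 2, $d_o=L+1$ in Part 1, and $d_o=1$ in Parts 2 and 3. So Corollary 2 and Proposition 3 also hold under this convention.
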